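\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,xcolor,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reg}[1]{\colorbox{violet!15}{$\displaystyle\vphantom{\frac12}#1$}}
\newcommand{\shp}[1]{\colorbox{teal!15}{$\displaystyle\vphantom{\frac12}#1$}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\IIC}{\mathrm{IIC}}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of the Regularization--Sharpness Formula\\ for Sparse Interpolators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
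The interpolating information criterion scores a model that fits its data exactly through the low-temperature behavior of its marginal likelihood. Hu and Hodgkinson computed it for the minimum $\ell^1$-norm linear interpolator and split it into a regularization term and a sharpness term. We give a short proof of their theorem under the same assumptions. It rests on one fact: when a growing $\ell^1$ ball first passes through the affine space of interpolators, its slices are exact dilates of a single polytope. This shows at once that the sharpness volume is finite, and it places the marginal likelihood between two gamma integrals. The proof uses no dual certificate, subgradient calculus or coercivity estimate, and it gives an explicit, exponentially small error bound. We also give a brief derivation for $\ell^p$ regularizers with $p\ge2$, where a determinant in the earlier formula needs correction when $p>2$.
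\end{abstract}

\section{Introduction}

\emph{Model selection} asks which of several fitted models should be trusted on new data. When all of them have zero training error, the answer must depend on how each one chooses among its many exact fits. The \emph{Interpolating Information Criterion} (IIC) of \citet{iic} encodes that choice in a prior, and scores the model by an approximation to its marginal likelihood.

\citet{hh} worked out the IIC for linear regression with an $\ell^p$ penalty and read the result as a \emph{regularization--sharpness tradeoff}. Their central result, and the one that called for a new method, is the sparse case $p=1$ (their Theorem~4.6). Here there is no Hessian for Laplace's method to use. Its role is taken by the volume $V_0$ of a convex subset of the null space of the design. Much of their proof goes into showing that $V_0$ is finite, so that a limit can be passed through an integral.

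Both steps can be avoided. Let $\theta^*$ be the minimum-norm interpolator, and consider the interpolators whose norm exceeds $\|\theta^*\|_1$ by at most $t$. Changing the sign of an active coefficient requires passing through zero, and setting an active coefficient to zero costs a definite amount $\Delta>0$ of extra norm. So for $t<\Delta$ no active sign changes, and the set just dilates with $t$. With $n$ samples and $d$ features, its volume is \emph{exactly} $V_0t^{d-n}$. It lies in an $\ell^1$ ball, so $V_0$ is finite, and integrating over $t$ gives the marginal likelihood.

\paragraph{Contribution}
We derive the sparse formula from the following principle.
\begin{tcolorbox}
Below the cost of deleting an active feature, all slices of the $\ell^1$ ball by the space of interpolators have the same shape.
\begin{itemize}
\item \reg{\textbf{Regularization}} records the radius at which the slices first appear.
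\item \shp{\textbf{Sharpness}} records how fast their volume then grows.
\end{itemize}
\end{tcolorbox}
\noindent The paper contains:
\begin{itemize}
\item A \textbf{self-contained proof of the $\ell^1$ theorem} for every support size, including the closed form of $V_0$ and an error bound at every temperature (Theorem~\ref{thm:sparse}).
\item A short derivation, with a correction, of the formula for $p\ge2$ (Theorem~\ref{thm:smooth}). The sparse proof does not use it.
\end{itemize}

Section~\ref{sec:bg} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:iic} states the results, and Section~\ref{sec:ex} checks them on two examples. The entire proof of the main theorem is in Appendices~\ref{app:dual} and~\ref{app:sparse}.

\section{Background and Related Work}\label{sec:bg}

\paragraph{Interpolating Information Criteria.}
\citet{iic} use the coarea formula to rewrite the marginal likelihood as an integral over data space, a step they call \emph{Bayesian duality}, and then apply Laplace's method to a smooth prior. The extension to $\ell^1$ is due to \citet{hh}, and theirs is the only earlier proof we know. It depends on the characterization of unique basis pursuit solutions by strict dual certificates \citep{zyc}. Table~\ref{tab:compare} compares the two arguments. We keep their coordinates on the null space, and their use of the layer-cake formula to relate $V_0$ to an exponential integral. The saving comes from applying that formula to the marginal likelihood itself, whose small sublevel sets can be identified exactly.

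\begin{table}[t]
\centering\small
\caption{Ingredients of the Two Proofs for $p=1$}\label{tab:compare}
\begin{tabular}{@{}p{0.19\textwidth}p{0.47\textwidth}p{0.27\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet[Appendix C.4]{hh}} & \textbf{This paper}\\
\midrule
$V_0$ is finite & Strict dual certificate, H\"older's inequality, a norm comparison lemma and an integrability lemma & A slice of a ball is bounded (Lemma~\ref{lem:slice})\\
\addlinespace
Low temperature & Directional derivatives, the subgradient max formula and dominated convergence & Slice volumes are exact (Lemma~\ref{lem:slice} again)\\
\addlinespace
Value of $V_0$ & A sum over $2^{d-n}$ orthants and a simplex volume lemma & A product of scalar integrals\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Volumes of Sublevel Sets.}
Reading a Laplace integral from the volumes of its sublevel sets is standard; see \citet{ievlev} for a recent account and for general nonsmooth Laplace theorems. Those theorems assume coercivity or tightness of the limiting model, which is the main thing to be proved here. For a nonnegative homogeneous function $g$, the proportionality between $\int e^{-g}$ and $\vol\{g\le1\}$ is also known \citep{lasserre}. We derive the instance we need.

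\paragraph{Sparse Estimators at Low Temperature.}
Lemma~\ref{lem:slice} is a quantitative form of the familiar fact that a polyhedron agrees with its tangent cone near a vertex. The positivity condition it implies, (\ref{eq:pos}) below, is the usual null space condition for recovery of an individual vector \citep[Chapter~4]{fr}. Our $\Delta$ plays a role similar to that of the suboptimality gap in the analysis of entropic linear programming by \citet{weed}. For the Bayesian lasso, where the noise and prior temperatures vanish at the same rate, \citet{dor} and \citet{michoel} find asymmetric Laplace laws in the inactive coordinates. Their normalizing constants have the same form as the factors $2/(1-\psi_k^2)$ below.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $X\in\R^{n\times d}$ be the design matrix, let $Y\in\R^n$ be the response, and put $m=d-n$. A subscript $S$ selects the entries of a vector, or the columns of a matrix, indexed by $S$. Volumes and integrals on an affine subspace refer to its Euclidean measure. If the subspace is a point, that point has mass one. Empty products and determinants equal one.

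\subsection{Linear Regression}
We take Gaussian noise of variance $\gamma/2$ and, for $p\ge1$ and $\tau>0$, the prior density
\[
\pi_\tau(\theta)=\bigl(2\Gamma(1+1/p)\bigr)^{-d}\,\tau^{-d/p}\,e^{-\|\theta\|_p^p/\tau},\qquad\theta\in\R^d .
\]
For $p=1$ this is $(2\tau)^{-d}e^{-\|\theta\|_1/\tau}$.

\subsection{Marginal Likelihood}
Averaging the likelihood over the prior gives
\[
Z_{\gamma,\tau}=(\pi\gamma)^{-n/2}\int_{\R^d}e^{-\|Y-X\theta\|_2^2/\gamma}\,\pi_\tau(\theta)\dd\theta ,
\]
and $-\log Z_{\gamma,\tau}$ is the \emph{free energy}. Two limits are taken in turn. The first, $\gamma\to0^+$, enforces an exact fit. The second, $\tau\to0^+$, selects the fit of least norm.

\section{IIC for Linear Interpolators}\label{sec:iic}

Write $\M=\{\theta\in\R^d:X\theta=Y\}$ for the space of interpolators. Throughout, we work under the hypothesis of \citet{hh}.

\begin{assumption}\label{ass}
The matrix $X$ has rank $n\le d$, and $\|\cdot\|_p$ has exactly one minimizer $\theta^*$ on $\M$.
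\end{assumption}

Set $r=\|\theta^*\|_p^p$. The next definition spells out the first-order approximation used by \citet{iic} and \citet{hh}.

\begin{definition}[IIC]\label{def}
Suppose that $\lim_{\gamma\to0^+}Z_{\gamma,\tau}\sim a\,\tau^{-\kappa}e^{-r/\tau}$ as $\tau\to0^+$, where $a>0$. The first-order free energy and the criterion are
\[
\bar{\mathcal F}_\tau=-\log a+\kappa\log\tau+\frac r\tau,
\qquad
\IIC\simeq\frac2n\inf_{\tau>0}\bar{\mathcal F}_\tau ,
\]
where $\simeq$ allows an absolute additive constant to be dropped.
\end{definition}

For $r,\kappa>0$ the infimum is attained at $\tau=r/\kappa$, so
\begin{equation}\label{eq:opt}
\frac2n\inf_{\tau>0}\bar{\mathcal F}_\tau
=\reg{\frac{2\kappa}n\log r}+\shp{\frac{2\kappa}n\log\frac e\kappa-\frac2n\log a}.
\end{equation}
This also holds for $\kappa=0$ if $\kappa\log(e/\kappa)$ is read as zero. It remains to find $a$ and $\kappa$. The limit in $\gamma$ is the linear case of the duality of \citet{iic}, and Appendix~\ref{app:dual} proves it by one substitution.

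\begin{lemma}[Bayesian Duality]\label{lem:dual}
For every $\tau>0$,
\[
\lim_{\gamma\to0^+}Z_{\gamma,\tau}=\pi^*_\tau(Y):=\det(XX^\top)^{-1/2}\int_\M\pi_\tau(\theta)\dd\theta .
\]
\end{lemma}

\subsection{IIC with Ridge and Smooth Regularization}

For $p\ge2$, let $\Lambda=\mathrm{diag}(|\theta_j^*|^{p-2})$, with $\Lambda=I$ if $p=2$. Let the columns of $Q\in\R^{d\times m}$ be an orthonormal basis of $\ker X$, and put $H=Q^\top\Lambda Q$.

\begin{theorem}\label{thm:smooth}
Let $p\ge2$, $Y\ne0$ and $(p-2)d\le np$. Suppose that $H$ is invertible, as it is when $p=2$ or when $\theta^*$ has no zero entry. Then, with $\kappa=d/p-m/2$,
\[
\IIC\simeq\reg{\frac{2\kappa}n\log\|\theta^*\|_p^p}
+\shp{\frac1n\log\det(XX^\top)+\frac1n\log\det H+K_1(p,d,n)},
\]
where
$K_1(p,d,n)=\frac mn\log\frac{p(p-1)}{2\pi}+\frac{2d}n\log\bigl(2\Gamma(1+\frac1p)\bigr)+\frac{2\kappa}n\log\frac e\kappa$.
\end{theorem}

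For $p=2$ we have $H=I$ and $K_1=\log(2\pi e)-\log n$, which gives the ridge formula of \citet{iic}. For $p>2$, Theorem~4.5 of \citet{hh} has $\det\Lambda=\prod_j|\theta^*_j|^{p-2}$ in place of $\det H$. Their proof reaches the same Hessian, but then equates these two determinants. They differ in general, and Section~\ref{sec:ex} gives a counterexample to the formula as printed there.

\subsection{IIC with Sparse Regularization}

Now let $p=1$, so that $r=\|\theta^*\|_1$. Let $S$ be the support of $\theta^*$, let $C$ be its complement, and let $s=\mathrm{sign}(\theta^*_S)$. Freezing the active signs in the norm gives the function $g$ below, which defines the sharpness volume:
\[
g(\theta)=s\cdot\theta_S+\|\theta_C\|_1,\qquad
K_0=\{z\in\ker X:g(z)\le1\},\qquad V_0=\vol K_0 .
\]
The least cost of deleting an active feature is
\[
\Delta=\inf\bigl\{\|\theta\|_1-r:\ \theta\in\M,\ \theta_j=0\text{ for some }j\in S\bigr\},\qquad\inf\emptyset=\infty .
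\]
Our main result is a new proof of the following. Parts (i) and (ii) are Theorem~4.6 of \citet{hh}. Part (iii) is the stronger estimate through which we obtain (i).

\begin{theorem}\label{thm:sparse}
Let $p=1$.
\begin{enumerate}
\item[(i)] We have $0<V_0<\infty$ and
\[
\IIC\simeq\reg{2\log\|\theta^*\|_1}+\shp{\frac1n\log\det(XX^\top)-\frac2n\log V_0+K_2(d,n)},
\]
where $K_2(d,n)=-2\log n-\frac2n\log(2^{-d}m!)$.
\item[(ii)] If $|S|=n$, then $X_S$ is invertible. With $\Psi=X_S^{-1}X_C$ and $\psi=\Psi^\top s$, every $|\psi_k|<1$, and
\[
V_0=\frac{2^m\sqrt{\det(I+\Psi^\top\Psi)}}{m!}\prod_{k=1}^m\frac1{1-\psi_k^2}.
\]
\item[(iii)] We have $\Delta>0$. With $a=2^{-d}\,m!\,V_0\det(XX^\top)^{-1/2}$, for every $\tau>0$,
\[
\frac1{m!}\int_0^{\Delta/\tau}u^me^{-u}\dd u\ \le\ \frac{\pi^*_\tau(Y)}{a\,\tau^{-n}e^{-r/\tau}}\ \le\ 1 .
\]
\end{enumerate}
\end{theorem}

For finite $\Delta$, the lower bound in (iii) equals $1-e^{-\Delta/\tau}\sum_{k=0}^m(\Delta/\tau)^k/k!$. The first-order free energy therefore never exceeds $-\log\pi^*_\tau(Y)$, and the difference is exponentially small as $\tau\to0^+$. When (ii) is substituted into (i), the term $\det(XX^\top)$ cancels.

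\begin{corollary}\label{cor}
If $p=1$ and $|S|=n$, then
\[
\IIC\simeq\reg{2\log\|\theta^*\|_1}+\shp{\frac2n\log|\det X_S|+\frac2n\sum_{k=1}^m\log(1-\psi_k^2)+2\log\frac2n}.
\]
In particular, if $n=1$, $X=x^\top$ and $Y\neq0$, then a single index $i$ maximizes $|x_i|$, and
\[
\IIC\simeq\reg{2\log\|\theta^*\|_1}-\shp{2\log\Bigl(\frac1{2\|x\|_\infty}\prod_{j\ne i}\frac{x_i^2}{x_i^2-x_j^2}\Bigr)}.
\]
\end{corollary}

The second formula is Corollary~4.7 of \citet{hh}. The first helps to explain their observation that sparse sharpness can fall as the model grows. A new feature that leaves $\theta^*$ as the unique minimizer changes the sharpness by $\frac2n\log(1-\psi_k^2)\le0$.

\section{Worked Examples}\label{sec:ex}

\paragraph{The Exponent $\Delta$ is Attained.}
Take $p=1$, $X=(1,b)$ with $0<b<1$, and $Y=1$. Then $\theta^*=(1,0)$, $\psi=b$ and $\Delta=1/b-1$. Splitting the integral at $w=0$ and $w=1/b$ gives
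\[
\pi_\tau^*(Y)=\frac1{4\tau^2}\int_\R e^{-(|1-bw|+|w|)/\tau}\dd w
=\frac{e^{-1/\tau}}{2\tau(1-b^2)}\bigl(1-b\,e^{-\Delta/\tau}\bigr).
\]
The leading factor agrees with Theorem~\ref{thm:sparse}, and the exponential rate in (iii) cannot be improved in general.

\paragraph{The Determinant for $p>2$.}
Take $X=(1,\dots,1)$ and $Y=1$. Then $\theta^*_j=1/d$ and $\Lambda=d^{2-p}I$, so $\log\det H-\log\det\Lambda=(p-2)\log d$. This depends on $d$ and cannot be dropped as a constant. The case $p=3$, $d=2$ satisfies the dimension condition and can be checked by hand. In the arc length coordinate $w$ on $\M$, the penalty near $\theta^*$ is
\[
\bigl(\tfrac12+\tfrac w{\sqrt2}\bigr)^3+\bigl(\tfrac12-\tfrac w{\sqrt2}\bigr)^3=\tfrac14+\tfrac32w^2 .
\]
Its second derivative is $3=p(p-1)\det H$, whereas $p(p-1)\det\Lambda=3/2$.

\section{Conclusion}

The sparse regularization--sharpness formula describes how the $\ell^1$ ball first meets the space of interpolators. The radius of contact gives the regularization term, and the shape of the first slices gives the volume $V_0$. That shape stays fixed until an active feature can be deleted, so the asymptotic analysis reduces to a gamma integral.

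\paragraph{Limitations.}
The criterion evaluates a small-$\tau$ approximation at $\tau=r/n$, and the lower bound in Theorem~\ref{thm:sparse}(iii) need not be close to one at that temperature. Exact dilation uses both the polyhedral norm and the linear model. For $p>2$ we have not treated singular $H$; the earlier formula contains $\log 0$ in that case. We have also not examined how the corrected determinant affects the experiments of \citet{hh} with $p>2$.

\begin{thebibliography}{9}

\bibitem[Dermoune et~al.(2014)]{dor}
A.~Dermoune, D.~Ounaissi and N.~Rahmania.
Oscillation of adaptative Metropolis-Hasting and simulated annealing algorithms around penalized least squares estimator.
arXiv:1403.4827, 2014.

\bibitem[Foucart and Rauhut(2013)]{fr}
S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem[Hodgkinson et~al.(2023)]{iic}
L.~Hodgkinson, C.~van~der Heide, R.~Salomone, F.~Roosta and M.~W. Mahoney.
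The interpolating information criterion for overparameterized models.
arXiv:2307.07785, 2023.

\bibitem[Hu and Hodgkinson(2026)]{hh}
Q.~Hu and L.~Hodgkinson.
A regularization-sharpness tradeoff for linear interpolators.
arXiv:2602.12680, 2026.

\bibitem[Ievlev(2026)]{ievlev}
P.~Ievlev.
Laplace asymptotics near stratified minimum sets.
arXiv:2608.02626, 2026.

\bibitem[Lasserre(2011)]{lasserre}
J.~B. Lasserre.
Level sets and non Gaussian integrals of positively homogeneous functions.
arXiv:1110.6632, 2011.

\bibitem[Michoel(2017)]{michoel}
T.~Michoel.
Analytic solution and stationary phase approximation for the Bayesian lasso and elastic net.
arXiv:1709.08535, 2017.

\bibitem[Weed(2018)]{weed}
J.~Weed.
An explicit analysis of the entropic penalty in linear programming.
arXiv:1806.01879, 2018.

\bibitem[Zhang et~al.(2015)]{zyc}
H.~Zhang, W.~Yin and L.~Cheng.
Necessary and sufficient conditions of solution uniqueness in 1-norm minimization.
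\emph{Journal of Optimization Theory and Applications}, 164:109--122, 2015.

\end{thebibliography}

\appendix

\section{Bayesian Duality}\label{app:dual}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Substitute $\theta=\theta^*+z+\sqrt\gamma\,X^+u$, where $z\in\ker X$, $u\in\R^n$ and $X^+=X^\top(XX^\top)^{-1}$. The columns of $X^+$ are orthogonal to $\ker X$ and have Gram matrix $(XX^\top)^{-1}$, so the Jacobian is $\gamma^{n/2}\det(XX^\top)^{-1/2}$. Since $X\theta-Y=\sqrt\gamma\,u$,
\[
Z_{\gamma,\tau}=\det(XX^\top)^{-1/2}\int_{\R^n}\int_{\ker X}\pi^{-n/2}e^{-\|u\|_2^2}\,\pi_\tau(\theta^*+z+\sqrt\gamma\,X^+u)\dd z\dd u .
\]
As $p\ge1$, we have $\pi_\tau(\theta)\le c_1e^{-c_2\|\theta-\theta^*\|_2}\le c_1e^{-c_2\|z\|_2}$ for some $c_1,c_2>0$ independent of $\gamma$. Let $\gamma\to0^+$ by dominated convergence and integrate out $u$.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:iic}}

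\subsection{Proof of Theorem~\ref{thm:smooth}: IIC with $p\ge2$}

\begin{proof}
The function $\|\cdot\|_p^p$ is $C^2$, with gradient $p\Lambda\theta^*$ and Hessian $p(p-1)\Lambda$ at $\theta^*$. Minimality gives $Q^\top\Lambda\theta^*=0$, so Taylor's theorem yields
\[
h_\tau(w):=\frac{\|\theta^*+\sqrt\tau\,Qw\|_p^p-r}{\tau}\longrightarrow\frac{p(p-1)}2\,w^\top Hw\qquad(\tau\to0^+).
\]
The convex function $t\mapsto t^{p/2}$ lies above its tangent at $x^2$, so $|x+y|^p\ge|x|^p+\frac p2|x|^{p-2}(2xy+y^2)$. Summing over coordinates gives $h_\tau(w)\ge\frac p2w^\top Hw$. By dominated convergence,
\[
\int_\M e^{-\|\theta\|_p^p/\tau}\dd\theta
=\tau^{m/2}e^{-r/\tau}\int_{\R^m}e^{-h_\tau(w)}\dd w
\sim\Bigl(\frac{2\pi\tau}{p(p-1)}\Bigr)^{m/2}\frac{e^{-r/\tau}}{\sqrt{\det H}} .
\]
By Lemma~\ref{lem:dual}, Definition~\ref{def} applies with $\kappa=d/p-m/2\ge0$ and
\[
a=\bigl(2\Gamma(1+1/p)\bigr)^{-d}\Bigl(\frac{2\pi}{p(p-1)}\Bigr)^{m/2}\bigl(\det(XX^\top)\det H\bigr)^{-1/2}.
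\]
Substitute these values into (\ref{eq:opt}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}: IIC with $p=1$}\label{app:sparse}

We first identify the slices $B_t=\{\theta\in\M:\|\theta\|_1\le r+t\}$, and then integrate their volumes.

\begin{lemma}[Exact Dilation]\label{lem:slice}
We have $\Delta>0$, and $B_t\subseteq\theta^*+tK_0$ for every $t>0$, with equality if $t<\Delta$.
\end{lemma}

\begin{proof}
The interpolators in the definition of $\Delta$ form a closed set that omits $\theta^*$. If this set is nonempty, the norm attains a minimum on it, and that minimum exceeds $r$ by uniqueness. Hence $\Delta>0$.

The function $g$ is convex and positively homogeneous, and $g(\theta^*+z)=r+g(z)$. Thus
\[
\theta^*+tK_0=\{\theta\in\M:g(\theta)\le r+t\},
\]
and this is a convex set containing $\theta^*$. It contains $B_t$ because $g(\theta)\le\|\theta\|_1$. Moreover, $g(\theta)=\|\theta\|_1$ whenever $s_j\theta_j\ge0$ for all $j\in S$.

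Now let $t<\Delta$ and $\theta\in\theta^*+tK_0$, and suppose that $s_j\theta_j<0$ for some $j\in S$. Move along the segment from $\theta^*$ to $\theta$, and stop at the first point $\theta'$ where a coordinate in $S$ vanishes. No active sign has yet been reversed, so
\[
r+\Delta\le\|\theta'\|_1=g(\theta')\le r+t,
\]
a contradiction. Therefore $\|\theta\|_1=g(\theta)\le r+t$, and $\theta\in B_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
\textbf{Parts (i) and (iii).}
For $0<t<\Delta$, Lemma~\ref{lem:slice} gives $K_0=(B_t-\theta^*)/t$, so $K_0$ is bounded. It contains the unit $\ell^1$ ball of $\ker X$, so $0<V_0<\infty$. The lemma also gives $\vol B_t\le V_0t^m$ for all $t>0$, with equality for $t<\Delta$. Writing $e^{-h}=\int_h^\infty e^{-u}\dd u$ and applying Tonelli's theorem, we have
\[
\int_\M e^{-(\|\theta\|_1-r)/\tau}\dd\theta=\int_0^\infty e^{-u}\vol B_{\tau u}\dd u ,
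\]
and hence
\[
V_0\tau^m\int_0^{\Delta/\tau}u^me^{-u}\dd u\ \le\ \int_\M e^{-(\|\theta\|_1-r)/\tau}\dd\theta\ \le\ V_0\tau^m\,m! .
\]
Multiplying by $(2\tau)^{-d}\det(XX^\top)^{-1/2}e^{-r/\tau}$ proves (iii). The lower bound in (iii) tends to one as $\tau\to0^+$. So by Lemma~\ref{lem:dual}, Definition~\ref{def} applies with $\kappa=n$ and the stated $a$. Equation (\ref{eq:opt}) is then the formula in (i) plus the constant $2$. (If $Y=0$, then $r=0$ and both sides of that formula are $-\infty$.)

\medskip\noindent\textbf{Part (ii).}
The bounded set $K_0$ contains no ray, so
\begin{equation}\label{eq:pos}
g(z)>0\qquad\text{for all }z\in\ker X\setminus\{0\}.
\end{equation}
A vector $z\in\ker X$ supported in $S$ has $g(-z)=-g(z)$, and is therefore zero. Thus the square matrix $X_S$ is invertible. Parameterize $\ker X$ by $(z_S,z_C)=(-\Psi w,w)$ with $w\in\R^m$. The Jacobian is $J=\sqrt{\det(I+\Psi^\top\Psi)}$, and $g(z)=\sum_k(|w_k|-\psi_kw_k)$. Taking $w=\pm e_k$ in (\ref{eq:pos}) shows that $|\psi_k|<1$. By Tonelli's theorem as before,
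\[
m!\,V_0=\int_0^\infty e^{-u}\vol(uK_0)\dd u=\int_{\ker X}e^{-g(z)}\dd z
=J\prod_{k=1}^m\int_\R e^{-|v|+\psi_kv}\dd v=J\prod_{k=1}^m\frac2{1-\psi_k^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor}: IIC with $p=1$ and $|S|=n$}

\begin{proof}
Since $XX^\top=X_S(I+\Psi\Psi^\top)X_S^\top$ and $\det(I+\Psi\Psi^\top)=\det(I+\Psi^\top\Psi)$, we have $J=\det(XX^\top)^{1/2}/|\det X_S|$. Substituting (ii) into (i) gives the first formula.

If $n=1$, every interpolator satisfies $\|\theta\|_1\ge|Y|/\|x\|_\infty$, with equality at $(Y/x_i)e_i$ for each $i$ that maximizes $|x_i|$. By uniqueness there is only one such $i$, and $S=\{i\}$. The entries of $\psi$ are $\pm x_j/x_i$ for $j\ne i$, which gives the second formula.
\end{proof}

\end{document}
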